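# Tight memory–complexity tradeoffs for non-Euclidean restricted memory level methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of oracle calls of a level method depends on the number $m$ of linear inequalities it may keep. The task is that of the general NERML scheme of Ben-Tal and Nemirovski: certify accuracy $\epsilon$ when the oracle may return any vector of dual norm at most one. For the ball, the simplex and the spectahedron with their standard norms, NERML with $m=1$ is optimal in order, provided the dimension is large and $m$ is at most a fixed power, less than one, of it. For other geometries memory yields a polynomial gain. On the $\ell_p$-ball of dimension at least $24m$ with the $\ell_q$-norm, $1<p\le q\le2$, the optimal number of calls is, up to a factor depending on $p$, $\max[m^{-2\alpha}\epsilon^{-2},\epsilon^{-2/(1+2\alpha)}]$ with $\alpha=1/p-1/q$. On a simplex of such dimension with the Euclidean norm it is of order $1/(m\epsilon^2)+1/\epsilon$. For the Euclidean norm we also treat all sign- and permutation-invariant domains. The upper bounds come from a new level method, whose steps are not cheap. They apply to ordinary convex minimization and, in the cases named, remove the logarithmic factors from the known bounds on its oracle complexity. The memory lower bounds count inequalities, not bits, and allow the oracle to return inexact subgradients.

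## 1 Introduction

The work in one step of a bundle method grows with the number of cuts it keeps. Large-scale implementations therefore cap this number at some $m$ and aggregate the remaining cuts. Kiwiel [9] showed that a level method retains its efficiency estimate under any such cap. Ben-Tal and Nemirovski [3] extended this to non-Euclidean geometries. Their NERML method solves

$$\min_{x\in X}f(x),\tag{1}$$

with $f$ convex and 1-Lipschitz in a norm $\|\cdot\|$, in $O(1)\Omega/(\kappa\epsilon^2)$ oracle calls. Here $\kappa$ is the modulus of strong convexity of a prox-function and $\Omega$ is its Bregman diameter on $X$.

The memory $m$ does not enter this estimate. Can a better method, or a better analysis, turn memory into a better guarantee? We answer this question for the task underlying the general scheme of [3, Section 4.2], which is to exclude all of $X$ by cuts of depth $\epsilon$ with arbitrary bounded normals. Let $N_m$ be the least number of calls in which a method keeping $m$ inequalities can do so; see Section 2. Our results, for $\epsilon\le1/16$, include the following.

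**A.** For the Euclidean ball in $\mathbf R^n$ and all $m<n$, one has exactly $N_m=\lfloor\epsilon^{-2}\rfloor+1$. For the simplex with the $\ell_1$-norm and for the spectahedron with the trace norm, $N_m$ is at least $O(1)\epsilon^{-2}\ln\frac{n}{100m}$ and $O(1)\epsilon^{-2}\ln\frac{n}{100\sqrt m}$, respectively. NERML needs $O(1)\epsilon^{-2}\ln n$ calls with $m=1$.

**B.** For the $\ell_p$-ball with the $\ell_q$-norm, $1<p\le q\le2$, and $n\ge24m$, up to a factor depending only on $p$,

$$N_m\asymp\max\left[\frac1{m^{2\alpha}\epsilon^2},\ \epsilon^{-\frac2{1+2\alpha}}\right],\qquad\alpha=\frac1p-\frac1q .$$

**C.** For the simplex with the Euclidean norm and $n\ge24m$, up to absolute constants,

$$N_m\asymp\frac1{m\epsilon^2}+\frac1\epsilon .$$

A formula of the same precision holds for every sign- and permutation-invariant domain.

Thus in case C doubling the bundle halves the bound, until $m$ reaches $1/\epsilon$. No prox-function produces such a gain in the estimate of [3], since $\Omega/\kappa$ is at least half the squared diameter of $X$.

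The closest earlier results concern unlimited memory. Bullins, Guzmán, Martínez-Rubio and Molina [5] recently determined the oracle complexity of the $\ell_p/\ell_q$ problem up to logarithmic factors, matching lower bounds of Guzmán [7]; see also [14, 10]. We know of no earlier bounds interpolating between these rates and the memoryless one. Our estimates also remove the logarithms from these rates, except when $1=p<q<2$ (Corollary 4.1). Lower bounds for memory measured in *bits* [13, 4, 15] concern a different resource and are not comparable with ours.

Several ingredients of the proofs are borrowed. The lower bounds use a walk in the kernel of the stored constraints, in the spirit of balancing games [20] and discrepancy theory [2, 12], and the rank argument of [18]. The algorithm uses the aggregation rule of [9, 3], cuts through the barycenter of a log-concave measure, as in [6], and comparison with a shifted distribution, as in [8]. What we believe to be new is the use of a Laplace measure, which makes the bounds independent of the dimension, and its coupling with a prox-function, so that each of the two handles its own part of a cut.

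Section 2 describes the model and treats the standard setups. Section 3 presents the algorithm, and Section 4 derives the tradeoffs. The proofs are collected in the Appendix.

**Notation.**

- Each $O(1)$ is a positive absolute constant, $[u]_+=\max[u,0]$, and $\|\cdot\|_*$ is the norm dual to $\|\cdot\|$.
- $B_p^n$ is the unit $\ell_p$-ball and $p'=p/(p-1)$.
- $\Delta_n=\{x\ge0:\sum_ix_i=1\}$. The set $\Sigma_n$ consists of the positive semidefinite symmetric $n\times n$ matrices of unit trace, and $|\cdot|_1$ is the trace norm.

## 2 Restricted memory schemes

### 2.1 The model

Fix a nonempty convex compact set $X$ in a Euclidean space, a norm $\|\cdot\|$, a tolerance $\epsilon>0$ and an integer $m\ge1$. A *scheme with memory $m$* maintains localizers

$$X_0=X,\qquad X_t=\{y\in X:A_ty\le b_t\},$$

where $A_t$ has at most $m$ rows. Step $t$ is as follows.

1. The scheme chooses a search point $x_t\in X$.
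2. The oracle returns a vector $g_t$ with $\|g_t\|_*\le1$.
3. The scheme chooses a localizer such that
$$X_t\supseteq\{y\in X_{t-1}:\langle g_t,y-x_t\rangle\le-\epsilon\}.\tag{2}$$

The scheme stops when $X_t=\emptyset$. Its choices may be arbitrary deterministic functions of the whole history. We denote by $N_m$ the smallest $N$ such that some scheme with memory $m$ stops within $N$ steps, whatever the answers.

At termination $\min_{y\in X}\max_t\langle g_t,y-x_t\rangle>-\epsilon$, which is the goal set in [3, Section 4.2]. In particular, if the $g_t$ are subgradients in (1), the best search point has error less than $\epsilon$.

### 2.2 Scope of the lower bounds

Every lower bound on $N_m$ below is proved in a stronger form. There is a point $c\in X$, independent of the scheme, such that the answers satisfy $\langle g_t,x_t-c\rangle\ge0$, and the bound remains true when (2) is relaxed to

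$$X_t\supseteq\{y\in X_{t-1}:\langle g_t,y-c\rangle\le-\epsilon\}.\tag{3}$$

This has a consequence for the fixed convex function $f(y)=\|y-c\|$. The function $\langle g_t,y-c\rangle$ is a minorant of $f$ showing that $f(x_t)\ge0$. Answers of this kind are typical of oracles with on-demand accuracy [17]. Suppose a bundle method stores $m$ affine functions, each majorized on $X$ by the maximum of the previously stored ones and the newest minorant. The sets on which all stored functions are $\le-\epsilon$ satisfy (3). Our bounds therefore apply to the number of calls needed to raise the minimum of the stored model above $\min_Xf-\epsilon$, whatever levels the method uses.

Also, if a scheme never repeats a search point, the answers are values of a single bounded vector field, as in [3].

The bounds concern certifying accuracy rather than visiting a good point. They cannot extend to schemes that have both unrestricted records and a repeatable oracle. Such a scheme could first find a short certificate and then revisit its points, accumulating the cuts in one inequality.

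### 2.3 The standard setups

**Theorem 2.1** *(i) For $(B_2^n,\|\cdot\|_2)$, $\epsilon\le1$ and $m<n$, one has $N_m=\lfloor\epsilon^{-2}\rfloor+1$. On the other hand, $N_{n+1}\le O(1)n^3\ln(4n/\epsilon)$.*

*(ii) Let $n\ge2$ and $\epsilon\le1/16$. Put $M=m$ for $(\Delta_n,\|\cdot\|_1)$ and $M=\sqrt m$ for $(\Sigma_n,|\cdot|_1)$. Then*

$$\frac1{512\,\epsilon^2}\ln\frac n{100M}\le N_m\le N_1\le O(1)\frac{\ln n}{\epsilon^2}.$$

The optimality statements of [3] require $n\ge\epsilon^{-2}$. Among restricted memory schemes, NERML is thus optimal at every accuracy, as soon as the dimension is large compared with the *bundle size*.

## 3 A level method that profits from memory

### 3.1 The algorithm

**The setup** consists of a phase length $k\le m$, a scale $\sigma>0$, and a strictly convex, continuously differentiable function $\omega$ on $X\subset\mathbf R^n$. Write

$$D(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle,\qquad\chi(u)=\frac{u^2}{1+|u|}.$$

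We require two properties.

**(S.1)** Every $g$ with $\|g\|_*\le1$ has a prescribed splitting $g=g'+g''$ such that

$$\sigma\|g'\|_2\le\frac\epsilon{13},\qquad D(y,x)\ge\frac5{\epsilon^2}\langle g'',y-x\rangle^2\quad\forall x,y\in X.$$

**(S.2)** For every $c\in X$ there are scales $\sigma_i=\sigma_i(c)\ge\sigma$ such that

$$\sum_{i=1}^n\left[\ln\frac{\sigma_i}\sigma+\chi\Big(\frac{y_i-c_i}{\sigma_i}\Big)\right]\le\frac k{12}+D(y,c)\quad\forall y\in X.$$

In NERML, strong convexity has to control the whole vector $g$. Here it controls only $g''$.

**The method** works in phases of $k$ steps. The first prox-center minimizes $\omega$ over $X$.

**A.** A phase with prox-center $c$ starts with the localizer

$$X^c=\{y\in X:\langle\nabla\omega(c),y-c\rangle\ge0\}$$

and the product Laplace measure

$$\mu(dz)=\prod_i(2\sigma_i)^{-1}e^{-|z_i-c_i|/\sigma_i}\,dz_i .$$

**B.** Suppose that $t<k$ steps of the phase are complete. With their cuts we associate the penalties

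$$P_j(z,x)=\frac3\epsilon\Big[\langle g_j',z-x_j\rangle+\langle g_j'',x-x_j\rangle+\epsilon\Big]_+ .$$

For $\zeta\in\mathbf R^n$ set

$$F_{t,\zeta}(z,x)=D(x,c)+\langle\zeta,z-x\rangle+\sum_{j\le t}P_j(z,x),$$

$$I_t(\zeta)=\int\exp\Big\{-\min_{x\in X}F_{t,\zeta}(z,x)\Big\}\,\mu(dz).\tag{4}$$

Choose $\zeta$ minimizing $I_t$. The search point $x_{t+1}$ is the barycenter of the measure integrated in (4), normalized to total mass one. We shall see that it is well defined and belongs to $X$. Call the oracle at $x_{t+1}$ and add the cut to the localizer.

**C.** On receiving the $k$-th cut, let $Q$ be the part of $X^c$ satisfying all $k$ cuts. If $Q$ is empty, stop. Otherwise start a new phase with the prox-center $c_+=\operatorname{argmin}_Q\omega$.

By the optimality conditions, $X^c=X$ in the first phase, and $Q\subseteq X^{c_+}$. Between steps, the localizer has one aggregated inequality and at most $k-1$ cuts. Hence this is a scheme with memory $k$. The search points depend only on $c$ and the stored inequalities, so no other record of the history is needed.

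### 3.2 Convergence analysis

**Theorem 3.1** *Under (S.1) and (S.2), the method is well defined and stops after at most*

$$k+24\Big(\max_X\omega-\min_X\omega\Big)$$

*oracle calls.*

## 4 Optimal tradeoffs

### 4.1 Optimization over $\ell_p$-balls and simplexes

Let $1\le p\le2$, $p\le q\le\infty$, $q>1$ and $\epsilon\le1$. Put

$$\alpha=\frac1p-\frac1{\min[q,2]},\qquad m_*=\epsilon^{-\frac2{1+2\alpha}},\qquad\mathcal N=\max\big[m^{-2\alpha}\epsilon^{-2},\,m_*\big].$$

**Theorem 4.1** *Let $\|\cdot\|=\|\cdot\|_q$ and $X=B_p^n$; when $p=1$, we also allow $X=\Delta_n$.*

*(i) If $n\ge24m$, then $N_m\ge O(1)\mathcal N$.*

*(ii) If $n\ge m$, the method of Section 3, with a suitable setup, gives $N_m\le O(1)\Gamma\mathcal N$, where*

$$\Gamma=\begin{cases}1,&q\ge2,\\ 1/(p-1),&1<p\le q<2,\\ \max[q',\ln m],&1=p<q<2.\end{cases}$$

Suppose $\alpha>0$ and disregard the factor $\Gamma$. The best accuracy certifiable in $t$ steps then decreases as $t^{-1/2-\alpha}$ for $t\le m$, and only as $m^{-\alpha}t^{-1/2}$ afterwards. In particular, the full-memory complexity $m_*$ can be reached only with a bundle of size of order $m_*$.

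### 4.2 Optimization over symmetric domains

Call a convex compact set $Z\subset\mathbf R^n$ with nonempty interior *symmetric* if it is invariant under permutations and sign changes of the coordinates. With $e_i$ the standard basis vectors, set

$$\tau_j=\max\{\tau:\tau(e_1+\dots+e_j)\in Z\},\qquad R(\theta)=\max\{\|x\|_2:x\in Z,\ \|x\|_\infty\le\theta\}.$$

**Theorem 4.2** *Let $Z$ be symmetric, $\|\cdot\|=\|\cdot\|_2$, $m\le n$, $\epsilon\le\tau_1$ and $\theta=\max[\tau_m,\epsilon]$.*

*(i) If $X=Z$ and $n\ge12m$, then $N_m\ge O(1)R^2(\theta)/\epsilon^2$.*

*(ii) For every nonempty closed convex $X\subseteq Z$, the method of Section 3, with a suitable setup, gives $N_m\le O(1)R^2(\theta)/\epsilon^2$.*

The Euclidean NERML bound involves the radius of $Z$. Memory replaces it by the radius of the part of $Z$ lying in the cube $\|x\|_\infty\le\theta$, and can achieve no more.

### 4.3 Information-based complexity

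Let $\mathrm{Compl}(\epsilon)$ be the least number of calls to an exact first order oracle in which a deterministic method, with no memory restriction, achieves error less than $\epsilon$ on every problem (1).

**Corollary 4.1** *(i) For $(B_p^n,\|\cdot\|_q)$ with $n\ge m_*$, and with $p>1$ or $q\ge2$, $\mathrm{Compl}(\epsilon)$ equals $m_*$ up to a factor depending only on $p$. The factor is absolute if $q\ge2$.*

*(ii) For $(Z,\|\cdot\|_2)$ with $Z$ symmetric and $\tau_n\le\epsilon\le\tau_1$, $\mathrm{Compl}(\epsilon)$ equals $R^2(\epsilon)/\epsilon^2$ up to absolute constants.*

### 4.4 Discussion

Two logarithmic gaps remain. One is the factor $\ln m$ in Theorem 4.1 for $1=p<q<2$. The other is in Theorem 2.1(ii) when $M=n^{1-o(1)}$. Moreover, our steps require integrating log-concave functions on $\mathbf R^n$. We do not know whether the same tradeoffs can be attained with an arithmetic cost per step comparable to that of NERML.

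## 5 Appendix: Proofs

### 5.1 Two lemmas on lower bounds

Both lemmas hold in the stronger form of Section 2.2.

**Lemma 5.1** *Let $c\in Y\subseteq X$, let $\psi:Y\to\mathbf R$ satisfy $\psi(c)=0$, and let $H,\rho>0$. Suppose that for every $y\in Y$ with $\psi(y)\le H$ and every linear subspace $L$ of codimension at most $m+1$ there is $d\in L$ with*

$$\|d\|\ge2\epsilon,\qquad y\pm d\in Y,\qquad\psi(y\pm d)\le\psi(y)+\rho .$$

*Then $N_m>H/\rho$.*

*Proof.* Starting from $y_0=c$, we maintain $y_t\in X_t\cap Y$ with $\psi(y_t)\le t\rho$. Suppose $t\rho\le H$, and put $v=y_t-c$. Choose $e$ with $\|e\|_*\le1$ and $\langle e,v\rangle=\|v\|$. Take the vector $d$ corresponding to $y_t$ and $L=\operatorname{Ker}A_t\cap e^\perp$. Choose $e'$ with $\|e'\|_*=1$ and $\langle e',d\rangle=\|d\|$, and set

$$g=\frac12\Big(e'-\frac{\langle e',v\rangle}{\|v\|}\,e\Big),$$

omitting the second term if $v=0$. Then $\|g\|_*\le1$, $\langle g,v\rangle=0$ and $\langle g,d\rangle\ge\epsilon$.

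Choose $s=\pm1$ with $s\langle g,x_{t+1}-c\rangle\ge0$. Answer $g_{t+1}=sg$, and put $y_{t+1}=y_t-sd$. This point lies in $X_t\cap Y$ and satisfies $\langle g_{t+1},y_{t+1}-c\rangle\le-\epsilon$. By (3) it lies in $X_{t+1}$. □

**Lemma 5.2** *Let $1\le q\le\infty$ and $r=\min[q,2]$. Suppose $X\supseteq c+T[-a,a]^K$, where $T$ is linear and $\|Tu\|\ge\|u\|_q$ for all $u$. Suppose also that*

$$W:=K^{2/r}a^2/\epsilon^2\ge64K.$$

*Then (a) $N_m>W/256$ if $12m\le K$, and (b) $N_m\ge(K+1)/12$ for every $m$.*

The conclusion of (b) holds trivially for $0\le K<12$.

*Proof.* (a) We apply Lemma 5.1 to $Y=c+T[-a,a]^K$, with

$$\psi(c+Tu)=\|u\|_2^2,\qquad H=Ka^2/16,\qquad\rho=16\epsilon^2K^{1-2/r}.$$

Note that $\rho\le a^2/4$ and $H/\rho=W/256$. If $\|u\|_2^2\le H$, at most $K/4$ coordinates of $u$ exceed $a/2$ in magnitude. Let $E$ consist of the vectors $w$ that vanish on these coordinates and satisfy $w\perp u$ and $Tw\in L$. Since $m+2\le K/4$, we have $\dim E\ge K/2$.

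There is a nonzero $w\in E$ with $\|w\|_2\le2K^{1/2-1/r}\|w\|_q$:

- If $q\le2$, take a vertex of $E\cap[-1,1]^K$. At least $K/2$ of its coordinates equal $\pm1$.
- If $q>2$, take the orthogonal projection $w$ of some $e_i$ onto $E$. The projector has trace at least $K/2$, so $i$ can be chosen with $\|w\|_2^2=w_i\ge1/2$.

Scale $w$ so that $\|w\|_q=2\epsilon$. Then $\|w\|_2^2\le\rho\le a^2/4$. Hence $u\pm w\in[-a,a]^K$ and $\|u\pm w\|_2^2\le\|u\|_2^2+\rho$. Thus $d=Tw$ is as required.

(b) Let $m'=\lfloor K/12\rfloor\ge1$. For $m'$ steps, play the strategy of (a) against the localizers formed by *all* cuts (3) received so far. They have at most $m'$ inequalities, and they remain nonempty because $m'\le W/256$. The localizers of any scheme contain them. Hence $N_m\ge m'+1$. □

### 5.2 Proof of Theorem 2.1

*Upper bounds for $m=1$.* We run one phase of the scheme of [3]. Let $\omega$ be $\kappa$-strongly convex with respect to $\|\cdot\|$, and let $x_1=\operatorname{argmin}_X\omega$. If the right-hand side of (2) is nonempty, let $x_{t+1}$ minimize $\omega$ over it, and put

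$$X_t=\{y\in X:\langle\nabla\omega(x_{t+1}),y-x_{t+1}\rangle\ge0\}.$$

Since $x_{t+1}\in X_{t-1}$ and $\|x_{t+1}-x_t\|\ge\epsilon$, we get $\omega(x_{t+1})\ge\omega(x_t)+\kappa\epsilon^2/2$. For $\omega=\frac12\|x\|_2^2$ on the ball, this gives $N_1\le\lfloor\epsilon^{-2}\rfloor+1$. On $\Delta_n$ and $\Sigma_n$, the regularized entropies of [3, (11), (21)] with $\delta=1/2$ have $\kappa\ge1/3$ and variation at most $O(1)\ln n$.

*Lower bound for the ball.* Take $c=0$. Let $y_t$ be the point of least norm in $\{y:A_ty\le b_t\}$, and suppose $\|y_t\|_2^2\le t\epsilon^2$. As $m<n$, there is a unit vector $v\in\operatorname{Ker}A_t$, and necessarily $v\perp y_t$. Answer $g_{t+1}=\pm v$, with the sign making $\langle g_{t+1},x_{t+1}\rangle\ge0$. The point $y_t-\epsilon g_{t+1}$ satisfies the stored inequalities and the cut (3). Its squared norm is at most $(t+1)\epsilon^2$, so it belongs to $X_{t+1}$ if $(t+1)\epsilon^2\le1$. By induction, $X_t\ne\emptyset$ for all $t\le\epsilon^{-2}$.

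*The case $m=n+1$.* By [21], the part of a simplex $S$ on one side of a hyperplane through its barycenter lies in a simplex of volume at most $e^{-1/(2(n+1)^2)}\operatorname{vol}S$. Start with a simplex $S_0$ between $2B_2^n$ and $2nB_2^n$, and use the localizers

$$X_t=\{y\in X:y+\tfrac\epsilon2B_2^n\subseteq S_t\}.$$

Let $z$ be the barycenter of $S_{t-1}$ and $x_t$ its projection onto $X$. Let $v$ be the unit vector along $z-x_t$, or $v=0$ if $z=x_t$. Every $y\in X$ satisfying the cut has $\langle g_t+v,y-z\rangle\le-\epsilon$. If $g_t+v=0$, we stop. Otherwise, since $\|g_t+v\|_2\le2$, cutting $S_{t-1}$ through $z$ with this normal respects (2). After $O(1)n^3\ln(4n/\epsilon)$ steps, $S_t$ contains no ball of radius $\epsilon/2$.

*Lower bounds in (ii).* Identify $\Delta_n$ with the diagonal matrices in $\Sigma_n$; in the simplex case all matrices below are diagonal. Put $\ell=m+3$ for the simplex and $\ell=\sqrt{2(m+3)}$ for the spectahedron. We apply Lemma 5.1 with

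$$Y=\{y\in X:y\succ0\},\qquad c=I/n,\qquad\psi(y)=\operatorname{Tr}(y\ln(ny)),$$

$$\lambda=\frac1{8\ell},\qquad H=\frac12\ln\frac{n\lambda}e,\qquad\rho=256\epsilon^2 .$$

Since $8e\ell\le100M$, the ratio $H/\rho$ is at least the claimed bound. We may assume $H>0$.

Let $\psi(y)\le H$, and let $h$ be the sum of the eigenvalues of $y$ exceeding $\lambda$. From $u\ln(nu)\ge-1/(en)$ we get $\psi(y)\ge h\ln(n\lambda)-1/e$. Hence $h\le1/2$.

For $j\ge1$ put $\lambda_j=2^{-j}\lambda$. Let $E_j$ be the spectral subspace of $y$ for the interval $(\lambda_j,2\lambda_j]$, and let $n_j=\dim E_j$. Then $\frac14\le\sum_j\lambda_jn_j\le1$.

Consider the matrices $w=\sum_j\lambda_jU_j$, where $U_j$ is symmetric, is supported on $E_j$ and has operator norm at most 1, subject to

$$w\in L,\qquad\operatorname{Tr}w=0,\qquad\operatorname{Tr}(w\ln y)=0 .$$

These are at most $m+3$ homogeneous equations. Take an extreme point $w$ of this nonempty convex compact set.

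Suppose $U_j$, as an operator on $E_j$, has $k_j$ eigenvalues in $(-1,1)$. The perturbations supported on the corresponding spectral subspace form a space of dimension $k_j$ in the simplex case, and $k_j(k_j+1)/2$ in the matrix case. By extremality this dimension is at most $m+3$. So $k_j\le\ell$, and

$$|w|_1\ge\sum_j\lambda_j(n_j-k_j)\ge\tfrac14-\ell\lambda=\tfrac18 .$$

Put $d=16\epsilon w$. Then $|d|_1\ge2\epsilon$, and $\hat y=y\pm d\in Y$. Let $(a_i,u_i)$ and $(b_l,v_l)$ be the eigenvalues and orthonormal eigenvectors of $\hat y$ and $y$. The last two equations on $w$, together with $\ln u\le u-1$, give

$$\psi(\hat y)-\psi(y)=\sum_{i,l}\langle u_i,v_l\rangle^2a_i\ln\frac{a_i}{b_l}\le\operatorname{Tr}(\hat y^2y^{-1})-1=\operatorname{Tr}(d^2y^{-1})\le256\epsilon^2\sum_j\lambda_jn_j\le\rho .$$

Lemma 5.1 completes the proof. □

### 5.3 Proof of Theorem 3.1

We use three standard facts.

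- Marginals of log-concave functions are log-concave [19].
- A log-concave probability density is bounded by $Ce^{-\beta\|z\|_2}$ for some $C,\beta>0$.
- A half-space containing the barycenter of such a density has probability at least $1/e$ [11].

Consider a phase with prox-center $c$, and put $I_t^*=\inf_\zeta I_t(\zeta)$.

*Step 1: the search points are well defined.* We have $I_t(0)\le1$, and $I_t$ is lower semicontinuous by Fatou's lemma. Taking $x=c$ in (4) bounds $I_t(\zeta)$ from below by a positive multiple of

$$\int_{\|z-c\|_2\le1}e^{-\langle\zeta,z-c\rangle}dz,$$

which tends to infinity with $\|\zeta\|_2$. So a minimizer $\zeta$ exists.

Write $F=F_{t,\zeta}$, and let $\pi$ be the normalized measure in (4). It is log-concave, because $F$ is jointly convex. By strict convexity, $F(z,\cdot)$ has a unique minimizer $x(z)$ on $X$, which depends continuously on $z$.

By Danskin's theorem, the gradient of $\min_xF_{t,\zeta}(z,x)$ in $\zeta$ is $z-x(z)$. The exponential decay of the density of $\pi$ and the compactness of $X$ show that $I_t$ is finite near $\zeta$ and may be differentiated under the integral. Thus $\nabla I_t(\zeta)=0$ reads

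$$x_{t+1}=\mathbf E_\pi z=\mathbf E_\pi x(z)\in X.\tag{5}$$

*Step 2: $I_{t+1}^*\le e^{-1/3}I_t^*$.* Let $g=g'+g''$ be the answer at $x_{t+1}$. Put

$$h(x)=\frac3\epsilon\langle g'',x-x_{t+1}\rangle,\qquad U(z,s)=\min_{x\in X}\,[F(z,x)+s\,h(x)].$$

By (S.1), $\omega-h^2/2$ is convex on $X$, so $F-h^2/2$ is jointly convex. Consequently

$$U(z,s)+\tfrac12s^2=\min_{x\in X}\Big[F(z,x)-\tfrac12h^2(x)+\tfrac12(h(x)+s)^2\Big]$$

is convex in $(z,s)$. By Prékopa's theorem, the function

$$J(s)=\tfrac12s^2-\ln\int e^{-U(z,s)}\mu(dz)$$

is convex. As $h$ is bounded on $X$, $J$ is finite and may be differentiated under the integral at $s=0$. By (5), $J'(0)=\mathbf E_\pi h(x(z))=0$. Hence $J(1)\ge J(0)$, that is,

$$\int e^{-U(z,1)}\mu(dz)\le e^{1/2}I_t^*.\tag{6}$$

Let $G=\{z:\langle g',z-x_{t+1}\rangle\ge0\}$. Then $\pi(G)\ge1/e$. For $z\in G$ we have $P_{t+1}(z,x)\ge3+h(x)$, and elsewhere $P_{t+1}\ge0$. Splitting the integral accordingly and using (6), we obtain

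$$I_{t+1}^*\le I_{t+1}(\zeta)\le\big(1-e^{-1}+e^{-5/2}\big)I_t^*\le e^{-1/3}I_t^* .$$

Since $I_0^*\le1$, it follows that

$$-\ln I_k^*\ge k/3.\tag{7}$$

*Step 3: every $y\in Q$ satisfies $D(y,c)\ge k/24$.* Let $\nu$ be the law of $y+\xi$, where the $\xi_i$ are independent with density $(2\sigma)^{-1}e^{-|u|/\sigma}$. Put $\delta_i=|y_i-c_i|$. Direct integration gives the relative entropy

$$\mathrm{KL}(\nu\|\mu)=\sum_i\left[\ln\frac{\sigma_i}\sigma+\frac{\delta_i+\sigma e^{-\delta_i/\sigma}}{\sigma_i}-1\right].$$

Here $\sigma e^{-\delta_i/\sigma}\le\sigma_ie^{-\delta_i/\sigma_i}$. Also $u+e^{-u}-1\le\chi(u)$ for $u\ge0$, because $e^{-u}\le1/(1+u)$. Thus (S.2) yields

$$\mathrm{KL}(\nu\|\mu)\le k/12+D(y,c).$$

The point $y$ satisfies all $k$ cuts. The variable $\langle g_j',\xi\rangle$ is symmetric with variance $2\sigma^2\|g_j'\|_2^2$. Therefore

$$\mathbf E_\nu P_j(z,y)\le\frac3\epsilon\mathbf E[\langle g_j',\xi\rangle]_+\le\frac{3\sigma\|g_j'\|_2}{\sqrt2\,\epsilon}\le\frac16 .$$

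Now take $x=y$ in (4), apply Jensen's inequality and use $\mathbf E_\nu z=y$. For every $\zeta$,

$$-\ln I_k(\zeta)\le\mathrm{KL}(\nu\|\mu)+\mathbf E_\nu F_{k,\zeta}(z,y)\le\frac k{12}+2D(y,c)+\frac k6 .$$

Comparison with (7) gives $D(y,c)\ge k/24$.

*Step 4: counting the phases.* If $Q\ne\emptyset$, then $c_+\in Q\subseteq X^c$, and so

$$\omega(c_+)-\omega(c)\ge D(c_+,c)\ge k/24 .$$

There are therefore at most $24(\max_X\omega-\min_X\omega)/k$ phases before the last one. Each phase takes $k$ steps. □

### 5.4 Proof of Theorem 4.2

Write $R=R(\theta)$. Since $\theta\le\tau_1$, we have $R\ge\theta\ge\epsilon$. Decreasing the magnitudes of the coordinates keeps a point in $Z$, so $\tau_j$ is nonincreasing in $j$. Averaging over permutations shows that

$$\text{for }x\in Z,\text{ the }j\text{ largest of the }|x_i|\text{ have sum at most }j\tau_j.\tag{8}$$

(i) Let $x$ attain the maximum defining $R$, and let $a\ge\theta$. Group the coordinates of $x$ consecutively, closing a group as soon as its squared norm reaches $a^2$. A closed group has squared norm at most $2a^2$, so the number $K$ of closed groups satisfies

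$$R^2\le(2K+1)a^2.\tag{9}$$

Let $v_1,\dots,v_K$ be the restrictions of $x$ to these groups, normalized to unit length. They are orthonormal, and $\sum_ju_jv_j\in Z$ whenever $\|u\|_\infty\le a$. So Lemma 5.2 applies with $q=2$, provided $a\ge8\epsilon$.

If $\theta\le96\epsilon$, take $a=96\epsilon$. Lemma 5.2(b) and (9) give $N_m\ge R^2/(24a^2)$.

Otherwise $\theta=\tau_m>96\epsilon$, and we take $a=\theta$. If $K\ge12m$, Lemma 5.2(a) and (9) give $N_m\ge R^2/(768\epsilon^2)$. If $K<12m$, then $R^2\le24m\theta^2$. By (8), $\tau_{12m}\ge\theta/12$. Hence $Z$ contains a coordinate cube of dimension $12m$ and half-side $\theta/12\ge8\epsilon$. Lemma 5.2(a) now gives $N_m\ge O(1)m\theta^2/\epsilon^2\ge O(1)R^2/\epsilon^2$.

(ii) Let $k$ be the least $j\le m$ with $\tau_j\le\epsilon$, or $k=m$ if there is none. Then $\theta=\max[\tau_k,\epsilon]$. Moreover $\epsilon(e_1+\dots+e_{k-1})\in Z$, whence $k\le1+R^2/\epsilon^2\le2R^2/\epsilon^2$.

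Put $\tau=5\theta$, $\sigma=\epsilon/13$ and $\varphi(u)=|u|-\ln(1+|u|)$. We use the setup

$$\omega(x)=\frac{8\tau^2}{\sigma^2}\sum_i\varphi(x_i/\tau),\qquad\sigma_i(c)=\sigma\max\Big[1,\frac{|c_i|}\tau\Big],\qquad g'=g,\quad g''=0 .$$

Property (S.1) is evident. To verify (S.2), note that $\varphi''(u)=(1+|u|)^{-2}$ and

$$\chi(u)/2\le\varphi(u)\le\min[|u|,u^2/2].$$

Put $w_i=|y_i-c_i|/(\tau+|c_i|)$. Taylor's formula gives

$$D(y,c)\ge\frac{8\tau^2}{\sigma^2}\sum_i\int_0^{|y_i-c_i|}\frac{|y_i-c_i|-s}{(\tau+|c_i|+s)^2}\,ds=\frac{8\tau^2}{\sigma^2}\sum_i\varphi(w_i)\ge\frac{4\tau^2}{\sigma^2}\sum_i\chi(w_i).$$

We have $|y_i-c_i|/\sigma_i\le(2\tau/\sigma)w_i$. The function $\chi$ increases on $[0,\infty)$ and satisfies $\chi(\beta w)\le\beta^2\chi(w)$ for $\beta\ge1$. Hence $\sum_i\chi((y_i-c_i)/\sigma_i)\le D(y,c)$.

By (8), fewer than $k$ of the $|c_i|$ exceed $\tau$, and their sum is at most $k\theta$. Since $\ln u\le u/e$,

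$$\sum_i\ln\frac{\sigma_i}\sigma\le\frac{k\theta}{e\tau}\le\frac k{12}.$$

This proves (S.2).

It remains to bound $\omega\ge0$ on $Z$. For $x\in Z$, let $S$ be the sum of those $|x_i|$ that exceed $\theta$. As above, $S\le k\theta$. If $S>0$, put $j=\lfloor S/\theta\rfloor$. Then $1\le j\le k$, and $j$ is at least the number of terms in $S$. By (8), $\tau_j\ge S/j\ge\theta$, so $R^2\ge j\theta^2\ge S\theta/2$. The remaining coordinates of $x$ form a vector of norm at most $R$. Therefore

$$\omega(x)\le\frac8{\sigma^2}\Big(\tau S+\frac{R^2}2\Big)\le\frac{84R^2}{\sigma^2}.$$

Theorem 3.1 completes the proof. □

### 5.5 Proof of Theorem 4.1

Note that $0\le2\alpha\le1$ and $m_*^{-2\alpha}\epsilon^{-2}=m_*$.

(i) For $1\le K\le n/2$, the set $X$ contains a cube as in Lemma 5.2 with $a=K^{-1/p}/2$. For $B_p^n$ take a coordinate cube. For $\Delta_n$ let $c$ be uniform on the first $2K$ coordinates, and let $Tu=(u,-u,0)$. Here $W=K^{-2\alpha}/(4\epsilon^2)$, and $W\ge64K$ whenever $K\le m_*/256$.

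If $12m\le m_*/256$, Lemma 5.2(a) with $K=12m$ gives $N_m\ge O(1)m^{-2\alpha}\epsilon^{-2}=O(1)\mathcal N$. Otherwise $\mathcal N\le3072\,m_*$, and Lemma 5.2(b) with $K=\lfloor m_*/256\rfloor<12m$ gives $N_m\ge m_*/3072$.

(ii) *The case $q\ge2$.* All answers satisfy $\|g\|_2\le1$. Apply Theorem 4.2(ii) with $Z=B_p^n$. Here $\tau_m=m^{-1/p}$ and $R^2(\theta)\le\theta^{2-p}=\epsilon^2\mathcal N$.

*The case $1<p\le q<2$.* Fix any $k\le m$. Let $g'$ consist of the $k$ entries of $g$ of largest magnitude, and let $g''=g-g'$. From $\|g\|_{q'}\le1$ we get $\|g''\|_\infty\le k^{-1/q'}$. Since $p'\ge q'\ge2$, it follows that

$$\|g'\|_2\le k^{1/q-1/2},\qquad\|g''\|_{p'}\le k^{1/p'-1/q'}=k^{-\alpha}.$$

Take

$$\sigma_i=\sigma=\frac{\epsilon\,k^{1/2-1/q}}{13},\qquad\omega(x)=\frac{2028}{p-1}\cdot\frac{\|x\|_p^2}{k^{2\alpha}\epsilon^2}.$$

The function $\frac12\|x\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [1]. Hence

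$$D(y,x)\ge2028\,k^{-2\alpha}\epsilon^{-2}\|y-x\|_p^2,$$

and (S.1) follows.

For (S.2), put $w=\|y-c\|_p/(\sigma k^{1/p})$. We have $\chi(u)\le|u|^p$. We also have $w^p\le\frac1{12}+12w^2$, as one sees by treating $w\le\frac1{12}$ and $w>\frac1{12}$ separately. Thus

$$\sum_i\chi\Big(\frac{y_i-c_i}\sigma\Big)\le kw^p\le\frac k{12}+\frac{2028\,\|y-c\|_p^2}{k^{2\alpha}\epsilon^2}\le\frac k{12}+D(y,c).$$

By Theorem 3.1, for every nonempty closed convex $X\subseteq B_p^n$,

$$N_m\le k+\frac{O(1)}{(p-1)k^{2\alpha}\epsilon^2}.\tag{10}$$

For $k=\min[m,\lfloor m_*\rfloor]$ we have $k\le k^{-2\alpha}\epsilon^{-2}\le2\mathcal N$, which gives the claim.

*The case $1=p<q<2$.* Again let $k=\min[m,\lfloor m_*\rfloor]$. Define $\tilde p$ by $1/\tilde p=1-1/\Gamma$. Then $1<\tilde p\le q$ and $X\subseteq B_{\tilde p}^n$. Apply (10) with $\tilde p$ in place of $p$, so that $\alpha$ becomes $\alpha-1/\Gamma$. It remains to note that $1/(\tilde p-1)\le\Gamma$ and $k^{2/\Gamma}\le e^2$. □

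### 5.6 Proof of Corollary 4.1

The upper bounds follow from Theorems 4.1(ii) and 4.2(ii) with $m=n$.

The lower bounds use the classical resisting oracle [16]; in case (i) they are known [7]. Suppose $v_1,\dots,v_K$ have dual norm at most 1, and that for every choice of signs $s_j$ some $y\in X$ satisfies $s_j\langle v_j,y\rangle=-\epsilon$ for all $j$.

At the $t$-th search point $x_t$, select an unused $v_j$ maximizing $|\langle v_j,x_t\rangle|$, with the sign $s_j$ making $s_j\langle v_j,x_t\rangle\ge0$. Treat the output of the method as one more search point, and give any vectors left over arbitrary signs. Let $f(x)=\max_js_j\langle v_j,x\rangle$, and let the oracle return the gradient of the earliest selected active piece. Its answer at $x_t$ depends only on the first $t$ selections, so the construction is consistent. If fewer than $K$ calls are made, then $f\ge0$ at the output, while $\min_Xf\le-\epsilon$. Thus $\mathrm{Compl}(\epsilon)\ge K$.

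In (i), let $K$ be the largest power of 2 not exceeding $m_*$. If $q\ge2$, take $v_j=e_j$ and $y=-\epsilon\sum_js_je_j$. If $q<2$, let $h_j$ be the rows of a $K\times K$ Hadamard matrix, padded with zeros, and take

$$v_j=K^{-1/q'}h_j,\qquad y=-\epsilon K^{-1/q}\sum_js_jh_j .$$

In both cases $\|y\|_p\le\epsilon K^{1/2+\alpha}\le1$.

In (ii), take the orthonormal vectors of Section 5.4 with $a=\theta=\epsilon$. Since $R(\epsilon)\ge\epsilon$, we have $K\ge1$, and (9) gives $K\ge R^2(\epsilon)/(3\epsilon^2)$. □
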